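# The Hamiltonian p-median Problem with Bounded Cycle Lengths: Valid Inequalities and Constant-Factor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the metric Hamiltonian $p$-median problem, which asks for exactly $p$ disjoint cycles of least total cost covering a complete graph whose costs obey the triangle inequality. We impose an arbitrary lower bound and an arbitrary upper bound on the number of vertices per cycle. We give a deterministic polynomial-time algorithm whose approximation ratio is an absolute constant, independent of $p$ and of both bounds. The main step is a 198-approximation, for every modulus $k$, for the mod $k$ $T$-join problem with slack, which contains both the $k$-MST problem and generalized point-to-point connection. For the metric problem without length bounds, we introduce multi-cut inequalities valid for all $p$. They give a relaxation with integrality gap at most 4 and a combinatorial 4-approximation. The best earlier ratio that we know for general $p$ is 51.

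**Keywords—** Hamiltonian $p$-median problem; approximation algorithm; valid inequality; constrained forest; integrality gap

## 1 Introduction

An instance of the *Hamiltonian $p$-median problem* (HpMP) consists of a complete graph on $n$ vertices with nonnegative edge costs and an integer $1\le p\le n/3$. A solution is a family of exactly $p$ disjoint cycles, each with at least three vertices, that covers the graph, and its cost is to be minimized. The instance is *metric* if the costs satisfy the triangle inequality. For $p=1$ this is the traveling salesman problem, so without the metric assumption no constant ratio is possible unless $\mathbf P=\mathbf{NP}$.

The problem comes from location-routing [3], where a cycle is the route of one guard or vehicle and workloads usually have to be controlled. In the *bounded HpMP* the input also contains integers $3\le\ell\le L$ with $p\ell\le n\le pL$, and every cycle must have between $\ell$ and $L$ vertices. This covers the ordinary HpMP, vehicle capacities with unit demands, minimum workloads, and routes whose sizes differ by at most one.

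The difficulty is one of divisibility. A cluster of $s$ nearby vertices can host only $\lfloor s/\ell\rfloor$ cycles, so an algorithm must decide which clusters pool their remainders. To isolate this decision, let $G=(V,E)$ be a connected graph with nonnegative rational edge costs $c$ and vertex weights $w$. Define the *yield* of $F\subseteq E$ as
$$g(F)=\sum_{K}\lfloor w(K)\rfloor ,$$
where $K$ ranges over the components of $(V,F)$. For an integer $p\le w(V)$, consider
$$\min\{c(F): F\subseteq E,\ g(F)\ge p\}. \tag{1}$$
If $w_v=l_v/k$ for integer labels $l_v$, then $\sum_K (l(K)\bmod k)=l(V)-k\,g(F)$. Thus (1) asks for a cheapest forest whose remainders modulo $k$ have bounded sum. This is the *mod $k$ $T$-join problem with slack* of Barrett, Bendayan, Li and Reed [2].

Problem (1) contains two well-studied problems. For $p=1$ and $w\equiv1/k$ it is the $k$-MST problem. In *generalized point-to-point connection* (GP2P), vertices have integer charges $\phi_v$ and every component must have nonnegative charge. To express this as (1), take $k>\sum_v|\phi_v|$, put $w_v=\phi_v/k$ if $\phi_v\ge0$ and $w_v=1+\phi_v/k$ otherwise, and let $p$ be the number of negative vertices.

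**Motivations and contributions of the paper.** Barbato and Gouveia [1] identify the inequalities that enforce *at least* $p$ cycles as the weak part of HpMP formulations. For $p=\lfloor n/3\rfloor$ they obtain effective cuts from the sizes of the shores modulo 3, and they ask whether this idea extends to smaller $p$. We show that the lower bound on the number of cycles can be enforced at a constant-factor loss for every $p$, and that the constant need not depend on the modulus.

Our main result is a deterministic polynomial-time 198-approximation for (1), with arbitrary weights and arbitrary $p$ (Theorem 1). From it we derive a 1620-approximation for the metric bounded HpMP, with $p$, $\ell$ and $L$ all part of the input (Theorem 2). To our knowledge, no absolute constant was known for either problem. We have not optimized these constants.

For the ordinary metric HpMP we then give an explicit family of multi-cut inequalities, valid for every $p$. They bring the integrality gap from unbounded to at most 4 and lead to a 4-approximation (Theorem 3).

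**Outline.** Section 2 discusses earlier work, and Section 3 collects the formulation and the tools we use. Section 4 constructs valid inequalities for (1). Section 5 turns them into algorithms for (1) and for the bounded HpMP. Section 6 treats the HpMP without length bounds, and Section 7 lists open questions.

## 2 Literature Review

Branco and Coelho [3] introduce the HpMP together with a capacitated version. Formulations in the edge variables are studied in [10, 14]. The paper [1] adds the quasi-Hamiltonian cycle inequalities and, for $p=\lfloor n/3\rfloor$, the restricted cut and 3-cut constraints. We concentrate here on work with performance guarantees.

Pereira and Soares [16] obtain ratio 3 for the metric HpMP when $p$ is at most about $n/5$. Barrett et al. [2] obtain ratio 4 for $p\le n/5$ and ratio 51 for larger $p$. The link between the HpMP and problem (1) is theirs: they approximate the case of modulus 3 as a subroutine.

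Goemans and Williamson [9] give a 2-approximation for (1) when there is no slack, that is, when $w(V)=p$. They deduce ratio $4(1-1/\ell)$ for the metric bounded HpMP with $\ell=L$. Manthey [15] treats metric cycle covers with a fixed set of allowed lengths and a free number of cycles, with a ratio that depends on the set.

Garg [8] gives a 2-approximation for $k$-MST, and Friggstad, Salavatipour and Sun [7] obtain $2+\varepsilon$ for its version with arbitrary vertex weights. For general instances of GP2P, only logarithmic ratios were known [7, 13] until the recent $(8+\varepsilon)$-approximation of Zhao and Xiao [17].

The paper [17] is the closest to ours in technique, and we take three ideas from it. Regions are read off a Gomory–Hu tree of a fractional point. The edges of a comparison solution are deleted once they have paid for a region. The resulting inequality is passed to the ellipsoid method, in the manner of [4].

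The framework of [17] applies when each component must be feasible by itself, and it repairs one known deficient class per region. Constraint (1) is instead a single count over all components. No vertex is known to need a connection, and one region may have to supply many units of yield through unrelated trees. Proposition 2 is the new ingredient that handles this. We also put a price on yield and combine the solutions for two prices, as is customary for $k$-MST [5].

## 3 Starting Formulation and Related Known Results

We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $\delta(S_1,\dots,S_m)$ for the set of edges joining different shores of a partition. For a vector $x$ and an index set $F$, $x(F)$ is the corresponding sum. The set of endpoints of an edge set $D$ is $V(D)$.

The incidence vector of an HpMP solution lies in the 2-factor polytope, over which one can optimize in polynomial time [6]. It also satisfies the *partition inequalities* [10, 14]
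$$x(\delta(S_1,\dots,S_m))\ge m-p+1\qquad\text{for all partitions with } p<m\le n/3. \tag{2}$$

The inequalities of [1] do not bound the gap of this relaxation. Take $n=15$, $p=4$ and three clusters of five vertices, with cost 0 inside clusters and cost 1 between them. Every solution has positive cost. The point with value $1/2$ on all edges inside clusters has cost 0. It is the average of two 2-factors with three cycles, so it satisfies (2). Since its entries are at most $1/2$, it also satisfies the quasi-Hamiltonian cycle inequalities $x(C)\le|C|-4+\lfloor(15-|C|)/3\rfloor$, where $|C|\ge7$. The restricted cut constraints do not apply, because $p<\lfloor n/3\rfloor$.

We use the following results. All the algorithms are deterministic and run in polynomial time.

* **Quota trees** [7, 8]. Given a graph with nonnegative edge costs and vertex weights, a root and a quota, one can find a tree that contains the root and has weight at least the quota, if one exists. Its cost is at most $\alpha:=2.01$ times the minimum.
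* **Steiner forests** [9]. Given a partition of $V$ into classes, one can find an edge set connecting each class. Its cost is at most $2c^\top y$ for every $y\ge0$ such that $y(\delta(S))\ge1$ whenever $S$ splits a class.
* **Cut trees** [11]. For $x\ge0$ one can find an edge-valued tree on $V$ with two properties. Each tree edge defines a cut whose $x$-value is the value of that edge. The minimum cut between two vertices equals the least value on their tree path.
* **Ellipsoid method** [12]. Given a separation oracle for a 0/1 polytope, one can find a point of the polytope or conclude that it is empty.

*Contracting* an edge set $F$ replaces each component by a node whose weight is the fractional part of the component's weight. The yield of $D$ in the contracted graph is $g(F\cup D)-g(F)$. Yield never decreases when components are merged.

The next statement is a weighted form of the tour-cutting argument of [9].

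**Proposition 1.** *Let a graph have node weights $\rho$ in $[0,1)$, let $v$ be a node, and let $D$ be an edge set of yield $j$. One can find connected subgraphs $W_1,\dots,W_j$ of $(V(D),D)$ and nonnegative vectors $\rho^1,\dots,\rho^j$ such that:*

1. *$\sum_i c(W_i)\le2c(D)$;*
2. *$\rho^i$ is supported on $W_i$, its entries sum to 1, and $\sum_i\rho^i\le\rho$;*
3. *$\rho^i_v>0$ for at most one $i$.*

*The union of any $q$ of these subgraphs has yield at least $q$.*

*Proof.* Take a component of weight at least 1, double its edges and follow an Euler tour, starting at $v$ if $v$ is in the component. In order of first visit, give the nodes consecutive intervals of the real line, starting at 0, with lengths equal to their weights.

Each interval $[i-1,i]$ that is completely covered defines a vector $\rho^i$, which records its overlap with the interval of each node. Let $W_i$ be the part of the tour from the first to the last node in the support of $\rho^i$. Different parts share no step of the tour, which gives 1 and 2. Since $\rho_v<1$, the interval of $v$ lies in the first unit interval, which gives 3.

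Finally, by 2, a component that contains $s$ of the subgraphs has weight at least $s$. ∎

## 4 Region Inequalities

By Proposition 1, repeatedly buying a nearly cheapest tree of positive yield gives a logarithmic ratio for (1). We keep this greedy rule, but apply it inside nested regions determined by a fractional point.

Two cases explain the analysis. If the rule gains one unit in a region, it has bought a single tree, which is nearly as cheap as any way of gaining a unit there. If it gains $m\ge2$ units, we find a set of nodes of weight $O(m)$ on which every cheap way of gaining many units must draw heavily. A solution that avoids this set is then expensive or gains less than the greedy rule. This alternative can be written as a linear inequality.

### 4.1 The Greedy Step

The input of the *greedy step* is a graph $H$ with node weights $\rho$ in $[0,1)$, a node $v$ called the *center*, and a price $\lambda>0$. Run the quota tree algorithm with quota 1 from every root and select the cheapest tree returned. If there is such a tree and it costs at most $\alpha\lambda$, buy it, contract it and repeat. The final graph $H'$ has the following property:
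$$\text{every connected subgraph of $H'$ of weight at least 1 costs more than }\lambda. \tag{3}$$

Let $m$ be the yield in $H$ of the edges bought, and let $T_1$ be the first tree bought. The *charge* of the step is
$$a=\begin{cases}0&\text{if }m=0,\\ c(T_1)+\alpha\lambda(m-1)&\text{if }m\ge1.\end{cases}$$
At most $m$ trees are bought, so their total cost is at most $a$. Also $a\le\alpha\lambda m$. Put $\beta=\alpha(1+4\alpha)$.

**Proposition 2.** *One can compute in polynomial time a set $M$ of nodes of $H$, with $v\notin M$ and $\alpha\lambda\rho(M)\le6a$, such that every edge set $D$ of $H$, of yield $j$, satisfies*
$$a\le\beta\,c(D)+\alpha\lambda(m-j)+2\alpha\lambda\,\rho(M\cap V(D)). \tag{4}$$

*Proof.* The yield of $D$ in $H'$ is at least $j-m$. Proposition 1, applied in $H'$, and (3) give
$$j\le m+2c(D)/\lambda. \tag{5}$$
If $m=0$, take $M=\emptyset$. Then (4) follows from (5), because $\beta\ge2\alpha$.

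For $m\ge1$ we construct $M$ so that every $D$ satisfies
$$j-1\le2\rho(M\cap V(D))+4\alpha\,c(D)/\lambda. \tag{6}$$
This suffices. If $j=0$, then (4) follows from $a\le\alpha\lambda m$. If $j\ge1$, then $D$ contains a tree of weight at least 1, so $c(T_1)\le\alpha c(D)$. Hence $a\le\alpha c(D)+\alpha\lambda(m-j)+\alpha\lambda(j-1)$, and (6) gives (4).

If $m=1$, take $M=\emptyset$. Then (6) follows from (5).

Now let $m\ge2$. Call a node of $H'$ *new* if it arose by merging several nodes of $H$, and *old* otherwise. Each new node accounts for at least one unit of yield. So there are at most $m$ new nodes, and the nodes of $H$ inside them have total weight at most $2m$. Mark all these nodes of $H$.

Next, for each new node $Q$, run the quota tree algorithm in $H'$ with root $Q$ and quota $1/2$, counting only the weights of old nodes. If it returns a tree $T_Q$ of cost at most $\lambda/2$, mark the old nodes of $T_Q$. By (3), they weigh less than 1. Let $M$ be the set of marked nodes other than $v$. Then $\rho(M)\le3m\le6(m-1)$, so $\alpha\lambda\rho(M)\le6a$.

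We claim that if a connected subgraph $W$ of $H$ has weight at least 1 and cost at most $\lambda/(2\alpha)$, then its unmarked nodes weigh less than $1/2$. By (3), the image of $W$ in $H'$ contains a new node $Q$. Suppose that the unmarked nodes of $W$, which are all old, weigh at least $1/2$. Then the call at $Q$ returned a tree $T_Q$ of cost at most $\lambda/2$, and its old nodes were marked. The union of $T_Q$ and the image of $W$ is connected and costs at most $\lambda$. It contains marked old nodes of weight at least $1/2$ and unmarked old nodes of weight at least $1/2$. This contradicts (3) and proves the claim.

Apply Proposition 1 to $D$ and $v$ in $H$. At most $4\alpha c(D)/\lambda$ of the subgraphs $W_i$ cost more than $\lambda/(2\alpha)$, and at most one has $\rho^i_v>0$. By the claim, each of the others has $\rho^i(M)\ge1/2$. Since $\sum_i\rho^i(M)\le\rho(M\cap V(D))$, inequality (6) follows. ∎

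### 4.2 Regions and the Associated Inequalities

Fix $x\in\mathbb Q^E_{\ge0}$ and put $\theta=1/26$. Compute a cut tree for $x$ and contract its edges of value at least $\theta$. The result is a tree whose nodes, called *classes*, partition $V$. Every cut that splits a class has $x$-value at least $\theta$. Hence we can find an edge set $F_0$ that connects each class, with
$$c(F_0)\le 2c^\top x/\theta=52\,c^\top x. \tag{7}$$

Let $\bar G$ be obtained from $G$ by identifying the vertices of each class and adding their weights. Let $\bar g$ denote yield in $\bar G$. For all $F\subseteq E$,
$$g(F)\le\bar g(F)\le g(F\cup F_0). \tag{8}$$

Root the tree of classes. The *region* of a class is its union with all its descendants, and the class is the *center* of that region. Every region $S$ has $x(\delta(S))\le\theta$ and is the disjoint union of its center and its child regions. The region of the root is $V$.

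Given a price $\lambda>0$, start with $F=\emptyset$ and process the regions, children before parents. At region $S$, let $H_S$ be the subgraph of $\bar G$ induced by $S$, with $F$ contracted. All edges bought so far lie inside a child region of $S$ or outside $S$. Thus the center is a node of $H_S$, and every other node lies inside a child region. Run the greedy step on $H_S$ with this center, and add the edges bought to $F$.

Let $m_S$, $a_S$ and $M_S$ be the yield, the charge and the set of Proposition 2 for this step. For a child region $R$ of $S$, let $\mu_R$ be the weight of the nodes of $M_S$ that lie in $R$, and put $\mu_V=0$. Let $F_\lambda$ be the final set $F$, and let $A_\lambda=\sum_Sa_S$. Then
$$c(F_\lambda)\le A_\lambda,\qquad \sum_S(a_S+2\alpha\lambda\mu_S)\le13A_\lambda. \tag{9}$$
The *region inequality* associated with $x$ and $\lambda$, in variables $z\in\mathbb R^E$, is
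$$\beta\,c^\top z+\sum_S(a_S+2\alpha\lambda\mu_S)\,z(\delta(S))\ \ge\ A_\lambda-\alpha\lambda\big(\bar g(F_\lambda)-p\big). \tag{10}$$

**Proposition 3.** *Inequality (10) holds for the incidence vector $z$ of every $F^*\subseteq E$ with $g(F^*)\ge p$.*

*Proof.* Call a region $S$ *closed* if $F^*\cap\delta(S)=\emptyset$. Alongside the construction, maintain a set $J$, initially $F^*$. When a closed region $S$ is processed, let $D_S$ be the set of edges of $J$ inside $S$, let $j_S$ be its yield in $H_S$, and remove $D_S$ from $J$. The sets $D_S$ are pairwise disjoint.

Consider the quantity $\bar g(F\cup J)$. It is initially at least $p$, by (8). It ends at $\bar g(F_\lambda)$, because $V$ is closed. It does not decrease at a region that is not closed. At a closed region $S$, no edge of $F\cup J$ leaves $S$, so it changes by exactly $m_S-j_S$. Therefore
$$\sum_{S\text{ closed}}(m_S-j_S)\le\bar g(F_\lambda)-p. \tag{11}$$

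Let $S$ be closed and let $R$ be a child region of $S$. If $R$ is also closed, all edges of $F^*$ with an end in $R$ were removed before $S$ was processed. So $D_S$ can touch a node inside $R$ only if $z(\delta(R))\ge1$. As $M_S$ does not contain the center, (4) gives
$$a_S\le\beta\,c(D_S)+\alpha\lambda(m_S-j_S)+2\alpha\lambda\sum_{R\text{ child of }S}\mu_R\,z(\delta(R)).$$
If $S$ is not closed, then $a_S\le a_S\,z(\delta(S))$. Summing over all regions and using (11) gives (10). ∎

## 5 Approximation Algorithms for Arbitrary Length Bounds

### 5.1 The Mod k T-join Problem with Slack

We scale the costs to integers. A point that satisfies its own region inequalities, for a short list of prices, can be rounded.

**Proposition 4.** *Given $x\in\mathbb Q^E_{\ge0}$, one can find in polynomial time either a region inequality violated by $x$, or a solution of (1) of cost at most $198\,c^\top x$.*

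*Proof.* Carry out the construction of Section 4.2 with the same regions for $\lambda=\frac14,\frac12,1,2,\dots$, up to the first value that is at least $c(E)$. If $z=x$ violates one of the inequalities (10), return it. Otherwise, by (9) and $x(\delta(S))\le1/26$, the sum over regions in (10) is at most $A_\lambda/2$ at $z=x$. With $P=2\beta c^\top x$, every price in the list then satisfies
$$0\le c(F_\lambda)\le A_\lambda\le P+2\alpha\lambda\big(\bar g(F_\lambda)-p\big). \tag{12}$$

At the first price only edges of cost 0 are bought. If already $\bar g(F_\lambda)\ge p$, return $F_0\cup F_\lambda$. At the last price, (3) for the region $V$ gives $\bar g(F_\lambda)=\lfloor w(V)\rfloor\ge p$. So in the remaining case there are consecutive prices with
$$\bar g(F_\lambda)=p-q,\qquad\bar g(F_{2\lambda})=p+s,\qquad q\ge1,\ s\ge0 .$$
Put $t=2\alpha\lambda q$. By (12), we have $t\le P$, $c(F_\lambda)\le P-t$ and $c(F_{2\lambda})\le P+2ts/q$.

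After contracting $F_\lambda$ in $\bar G$, the set $F_{2\lambda}$ has yield at least $q+s$. Apply Proposition 1 to it, and let $F'$ be the union of the $q$ cheapest subgraphs. Then $\bar g(F_\lambda\cup F')\ge p$ and
$$c(F')\le\frac{2q}{q+s}\,c(F_{2\lambda})\le\frac{q\cdot2P+s\cdot4t}{q+s}\le\max\{2P,4t\}.$$
Hence $c(F_\lambda\cup F')\le\max\{3P,\,P+3t\}\le4P$. By (7) and (8), the set $F_0\cup F_\lambda\cup F'$ is feasible and costs at most $(52+8\beta)\,c^\top x\le198\,c^\top x$. ∎

**Theorem 1.** *Problem (1), with arbitrary nonnegative rational costs and weights, has a deterministic polynomial-time 198-approximation algorithm. In particular, this holds for the mod $k$ $T$-join problem with slack when $k$ is part of the input.*

*Proof.* For an integer $U\ge0$, let $\mathcal K_U$ be the convex hull of the incidence vectors of solutions of cost at most $U$. Run the ellipsoid method on $\mathcal K_U$. A query point that violates $x\ge0$ or $c^\top x\le U$ is separated by that constraint.

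To any other query point, apply Proposition 4. Either we stop with a solution of cost at most $198U$, or we obtain a violated inequality. That inequality is valid for $\mathcal K_U$ by Proposition 3, and its encoding length is polynomial in that of the instance.

A point of $\mathcal K_U$ cannot be separated. So whenever $\mathcal K_U\neq\emptyset$, the procedure produces a solution in polynomial time. Binary search on $\{0,\dots,c(E)\}$ finds a value $U$ at which the procedure succeeds, such that $U=0$ or the procedure fails at $U-1$. This $U$ is at most the optimum. ∎

As an example, take a metric complete graph and $w\equiv1/k$. Doubling the solution, shortcutting, and cutting the resulting tours gives $p$ disjoint paths with $k$ vertices each. Thus the cheapest family of $p$ disjoint $k$-vertex trees, or paths, can be approximated within 396 for all $p$ and $k$ with $pk\le n$.

### 5.2 The Bounded HpMP

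A vertex set $S$ can be split into $i$ parts with sizes in $[\ell,L]$ exactly when $\underline\nu(S)\le i\le\overline\nu(S)$, where
$$\underline\nu(S)=\lceil|S|/L\rceil,\qquad\overline\nu(S)=\lfloor|S|/\ell\rfloor .$$
This range can be empty, as for $\ell=10$, $L=11$ and $|S|=15$. To exclude such components we use the following result.

*Theorem of Zhao and Xiao* [17, Theorem 1]. Suppose that a family of *feasible* vertex sets is closed under disjoint union and has a polynomial-time membership test. In the *local problem* we are given disjoint vertex sets, exactly one of which is infeasible, and shortest-path distances between them. We seek a cheapest tree on some of these sets, including the infeasible one, whose union is feasible. If the local problem has a polynomial-time $\alpha$-approximation, then a cheapest edge set with all components feasible can be approximated in polynomial time within $(1+\varepsilon)(\sqrt2+\sqrt\alpha)^2$, for every fixed $\varepsilon>0$. The reduction is deterministic.

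**Theorem 2.** *The metric bounded HpMP, with $p$, $\ell$ and $L$ part of the input, has a deterministic polynomial-time 1620-approximation algorithm.*

*Proof.* Consider three conditions on the components $K$ of an edge set:
$$\text{(i) }\sum_K\overline\nu(K)\ge p,\qquad\text{(ii) }\sum_K\underline\nu(K)\le p,\qquad\text{(iii) }\underline\nu(K)\le\overline\nu(K)\text{ for all }K .$$
An optimal solution, of cost $\mathrm{OPT}$, satisfies all three. Each condition is preserved when edges are added, because $\overline\nu$ is superadditive and $\underline\nu$ is subadditive. We can therefore enforce them separately.

Condition (i) is problem (1) with $w\equiv1/\ell$. Condition (ii) is problem (1) with $w\equiv1-1/L$ and target $n-p$, since then $\lfloor w(K)\rfloor=|K|-\underline\nu(K)$. By Theorem 1, each can be met at cost at most $198\,\mathrm{OPT}$.

For (iii), put $\sigma=\overline\nu-\underline\nu$ and call $S$ feasible if $\sigma(S)\ge0$. An infeasible set has $\sigma=-1$, because $\ell\le L$. Let $X$ be the disjoint union of an infeasible set $B_0$ and feasible sets $B_1,\dots,B_h$. Writing $\{\cdot\}$ for the fractional part,
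$$\sigma(X)=-1+\sum_{i\ge1}\sigma(B_i)+\Big\lfloor\sum_{i\ge0}\{|B_i|/\ell\}\Big\rfloor+\Big\lfloor\sum_{i\ge0}\{-|B_i|/L\}\Big\rfloor .$$
So $X$ is feasible if and only if one of these three sums of nonnegative weights is at least 1. The best of three quota tree calls is therefore an $\alpha$-approximation for the local problem. By the theorem above, (iii) can be met at cost at most $9\,\mathrm{OPT}$.

The union $F$ of the three edge sets satisfies (i)–(iii) and costs at most $405\,\mathrm{OPT}$. Choose integers $p_K\in[\underline\nu(K),\overline\nu(K)]$ with sum $p$. Double and shortcut each component $K$ to a tour, cut the tour into $p_K$ paths with between $\ell$ and $L$ vertices, and close each path. The result costs at most $4c(F)\le1620\,\mathrm{OPT}$. ∎

## 6 The HpMP without Length Bounds

### 6.1 Residue Multi-Cut Inequalities

In the example of Section 3, each cluster hosts one cycle and has two vertices left over. A fourth cycle needs the leftovers of at least two clusters, so two of the three cuts must be crossed.

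In general, put $r(S)=|S|\bmod3$. For a partition $\mathcal P$ of $V$, put $N(\mathcal P)=\sum_{S\in\mathcal P}\lfloor|S|/3\rfloor$. The *residue multi-cut inequality* of $\mathcal P$ is
$$\sum_{S\in\mathcal P}r(S)\,x(\delta(S))\ge6\big(p-N(\mathcal P)\big). \tag{13}$$
For $n=3p$ and two shores of nonzero residue, it is the restricted cut constraint $x(\delta(S))\ge2$ of [1].

**Proposition 5.** *Inequality (13) holds for every 2-factor with at least $p$ cycles.*

*Proof.* Let $\mathcal C$ be the set of shores whose cut is crossed. Each of these cuts is crossed at least twice. Every cycle lies inside a shore not in $\mathcal C$, or inside the union of $\mathcal C$. Hence
$$p\le\sum_{S\notin\mathcal C}\lfloor|S|/3\rfloor+\sum_{S\in\mathcal C}|S|/3=N(\mathcal P)+\tfrac13\sum_{S\in\mathcal C}r(S),$$
and (13) follows. ∎

### 6.2 A Primal-Dual Algorithm

We adapt the growth and reverse deletion scheme for constrained forests [9]. A set grows at a speed equal to its residue, and growth stops as soon as there is room for $p$ triangles. For an edge set $F$, let $N(F)$ be the value of $N$ on its components.

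**Proposition 6.** *In a metric instance one can find in polynomial time $p$ disjoint triangles whose total cost is at most $3c^\top x$ for every $x\ge0$ satisfying all inequalities (13).*

*Proof.* Start with $y=0$. In iteration $i$, let $\mathcal P_i$ be the partition into components of $\{e_1,\dots,e_{i-1}\}$, and stop if $N(\mathcal P_i)=p$. Otherwise raise $y_S$ by $\varepsilon_i r(S)$ for all $S\in\mathcal P_i$, with $\varepsilon_i\ge0$ maximal subject to $\sum_{S:e\in\delta(S)}y_S\le c_e$ for all $e$. Let $e_i$ be a tight edge between two shores. The residues sum to $n-3N(\mathcal P_i)\ge3$, so $\varepsilon_i$ is finite. One merge raises $N$ by at most 1, so the process stops.

Next scan the edges $e_i$ in reverse order, deleting each one whose removal keeps $N=p$. Let $F$ be the remaining forest, and put $\Delta=\sum_i\varepsilon_i(p-N(\mathcal P_i))$. By (13),
$$c^\top x\ge\sum_Sy_S\,x(\delta(S))\ge6\Delta .$$
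We construct triangles of total cost at most $18\Delta$.

*Construction of the triangles.* Discard $r(K)$ vertices from each component $K$ of $F$, and keep the other $3p$ vertices. By minimality of $F$, each edge splits its tree into two sides whose numbers of kept vertices are 1 and 2 modulo 3. Orient the edge away from the first side. Each kept vertex with an outgoing edge *selects* its outgoing edge of largest index. Put $\omega_e=1$ for selected edges and $\omega_e=4/3$ for the other edges of $F$.

Place a token on each kept vertex and move it across the edge selected by that vertex, if there is one. Both sides of every selected edge now hold a multiple of three tokens. The same is therefore true of each subtree $T$ left after removing the selected edges.

Order the tokens of $T$ along an Euler tour of the doubled subtree. Of the three ways to group them into consecutive triples, one uses at most two thirds of the tour. Closing its paths gives triangles of total cost at most $\frac83c(T)$. Returning a token across its edge $e$ adds at most $2c_e$. We obtain $p$ disjoint triangles of total cost at most $2\sum_{e\in F}\omega_ec_e$.

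The edges of $F$ are tight, so $\sum_{e\in F}\omega_ec_e=\sum_i\varepsilon_i\sum_{S\in\mathcal P_i}r(S)\,\omega(F\cap\delta(S))$. It remains to prove, for every $i$,
$$\sum_{S\in\mathcal P_i}r(S)\,\omega(F\cap\delta(S))\le9\big(p-N(\mathcal P_i)\big). \tag{14}$$

*Structure at iteration $i$.* Let $F^i=F\cup\{e_1,\dots,e_{i-1}\}$. Then $N(F^i)=p$. By the order of deletion, removing any edge of index at least $i$ from $F^i$ lowers $N$. These edges form a forest on the shores of $\mathcal P_i$. For a nontrivial tree $\tau$ of this forest, let $R_\tau$ be the sum of the residues of its shores. Then $\sum_\tau\lfloor R_\tau/3\rfloor=p-N(\mathcal P_i)$.

Each edge of $\tau$ splits the vertices of $\tau$ into two sets whose residues sum to 3 or 4. Consequently every leaf has nonzero residue, and $R_\tau\bmod3\le1$. Since $N(F)=N(F^i)$, the tree $\tau$ contains exactly $R_\tau\bmod 3$ discarded vertices. Root $\tau$ at the shore containing its discarded vertex, or arbitrarily if there is none.

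For a non-root shore $S$, let $f_S$ be the edge to its parent. Put $\eta_S=1$ if the residues in the subtree of $S$ sum to exactly 1, and $\eta_S=4/3$ otherwise. We claim that $\omega_{f_S}\le\eta_S$.

Indeed, suppose that $\eta_S=1$. The subtree then has a single leaf, so it is a path. Its vertices are all kept, their number is 1 modulo 3, and $f_S$ is the only edge of $F$ leaving them. Thus $f_S$ is oriented out of $S$. For the same reason the child edge of $S$, if any, is oriented into $S$. All other edges leaving the tail of $f_S$ therefore lie inside $S$ and have index less than $i$. So $f_S$ is selected, which proves the claim.

*Proof of (14).* Put $\eta_S=0$ at the root, and let $\kappa_S$ be the sum of $\eta$ over the children of $S$. Since $\sum_S\eta_S=\sum_S\kappa_S$, the contribution of $\tau$ to the left side of (14) is at most
$$\sum_Sr(S)(\eta_S+\kappa_S)=\sum_S\Big[(r(S)+2)\,\eta_S-(2-r(S))\,\kappa_S\Big].$$
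For a non-root shore, the term in brackets is at most $3r(S)$:

* If $r(S)=2$, it is at most $16/3$.
* If $r(S)=1$, it equals 3 at a leaf, and is at most $4-1$ otherwise.
* If $r(S)=0$, then either $S$ has one child and $\eta_S=\kappa_S$, or it has several and $\kappa_S\ge2$.

At the root the term is at most $3r(S)-3$. This is immediate if $r(S)\ge1$, and if $r(S)=0$ the root is not a leaf, so $\kappa_S\ge2$. The total is at most $3R_\tau-3\le9\lfloor R_\tau/3\rfloor$. Summing over $\tau$ proves (14). ∎

**Theorem 3.** *For every metric HpMP instance with $1\le p\le n/3$, a combinatorial polynomial-time algorithm finds a solution of cost at most $4c^\top x$, for every point $x$ of the 2-factor polytope satisfying (2) and (13). Both the approximation ratio and the integrality gap of this relaxation on metric instances are therefore at most 4.*

*Proof.* Compute a cheapest 2-factor $Z$, and let $q$ be its number of cycles. Then $c(Z)\le c^\top x$.

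If $q\ge p$, we merge cycles, following the approach of [16]. Add cheapest edges between different components until $p$ components remain, and let $J$ be the set of edges added. For $t\ge0$, let $m_t$ be the number of components of $Z\cup\{e:c_e\le t\}$. Exactly $\max\{m_t-p,0\}$ edges of $J$ cost more than $t$. By (2), this number is at most $x(\{e:c_e>t\})$. Integrating over $t$ gives $c(J)\le c^\top x$. Shortcutting $Z$ together with two copies of $J$ gives a solution of cost at most $3c^\top x$.

If $q<p$, let $T_1,\dots,T_p$ be the triangles of Proposition 6. Let $h_i$ be $i$ plus the number of cycles of $Z$ disjoint from $T_1,\dots,T_i$. We have $h_0=q$, $h_p\ge p$ and $h_{i+1}\le h_i+1$, so $h_i=p$ for some $i$.

Assign each cycle of $Z$ that meets $T_1,\dots,T_i$ to one of these triangles that it meets. A triangle and its assigned cycles form a connected Eulerian multigraph. Shortcut it to a single cycle, omitting the vertices of the other $i-1$ triangles. These $i$ cycles and the unassigned cycles of $Z$ partition $V$ into exactly $p$ cycles. Their cost is at most $c(Z)+3c^\top x\le4c^\top x$. ∎

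## 7 Conclusion

We have shown that the mod $k$ $T$-join problem with slack can be approximated within a constant independent of $k$. As a consequence, in a metric cycle cover the number of cycles and a range for their lengths can be prescribed together, at a constant-factor loss. For the ordinary metric HpMP, the residue multi-cut inequalities carry the idea of the restricted cuts of [1] to every $p$ and give an integrality gap of at most 4.

Three questions remain open. The first is whether Theorem 1 can be obtained without the ellipsoid method and with a ratio close to that of $k$-MST. The second concerns the separation of (13) and its value in branch-and-cut: Theorem 3 needs no separation routine, and we have run no experiments. The third is whether Theorem 2 remains true when the interval $[\ell,L]$ is replaced by an arbitrary set of allowed lengths.

## References

[1] M. Barbato and L. Gouveia. The Hamiltonian p-median problem: polyhedral results and branch-and-cut algorithm. *Optimization Online*, 2023.

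[2] J. Barrett, S. Bendayan, Y. Li, and B. Reed. Partitioning into prescribed number of cycles and mod k T-join with slack. In *Proceedings of LAGOS*, 2021.

[3] I. Branco and J. D. Coelho. The Hamiltonian p-median problem. *European Journal of Operational Research*, 47(1):86–95, 1990.

[4] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA*, 2000.

[5] F. A. Chudak, T. Roughgarden, and D. P. Williamson. Approximate k-MSTs and k-Steiner trees via the primal-dual method and Lagrangean relaxation. *Mathematical Programming*, 100:411–421, 2004.

[6] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards B*, 69:125–130, 1965.

[7] Z. Friggstad, M. R. Salavatipour, and H. Sun. Approximation algorithms for the generalized point-to-point problem. In *Proceedings of WADS*, 2025.

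[8] N. Garg. Saving an epsilon: a 2-approximation for the k-MST problem in graphs. In *Proceedings of STOC*, 2005.

[9] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2):296–317, 1995.

[10] S. Gollowitzer, L. Gouveia, G. Laporte, D. L. Pereira, and A. Wojciechowski. A comparison of several models for the Hamiltonian p-median problem. *Networks*, 63(4):350–363, 2014.

[11] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of the Society for Industrial and Applied Mathematics*, 9(4):551–570, 1961.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] M. Hajiaghayi, R. Khandekar, G. Kortsarz, and Z. Nutov. On fixed cost k-flow problems. *Theory of Computing Systems*, 58:4–18, 2016.

[14] L. Hupp and F. Liers. A polyhedral study of the Hamiltonian p-median problem. *Electronic Notes in Discrete Mathematics*, 41:213–220, 2013.

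[15] B. Manthey. Minimum-weight cycle covers and their approximability. arXiv:cs/0609103, 2006.

[16] D. L. Pereira and M. Wan Der Maas Soares. A 3-approximation algorithm for a particular case of the Hamiltonian p-median problem. arXiv:2204.12609, 2022.

[17] J. Zhao and M. Xiao. A local-to-global approximation framework for covering disjointness-compliable set families. arXiv:2611.29237, 2026.
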